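# LIKELIHOOD INFERENCE FOR PARTIALLY LABELED NETWORKS WITH BOUNDED EXPECTED DEGREE

Claude

*Autonomous unpublished manuscript*

*Abstract:* In network-based logistic regression and in stochastic block models, links depend on class labels. When expected degrees are bounded, missing labels cannot be recovered, and the usual route to likelihood asymptotics fails. We prove that such models are nevertheless locally asymptotically normal when the labeled nodes are chosen at random, for all but $o(n)$ of the possible numbers of labeled nodes. An example shows that some exception is necessary. We assume a fixed number of classes, a smooth finite-dimensional parametrization, class probabilities bounded away from zero, and link probabilities of exact order $1/n$. There is no further condition on the degree, the signal strength, or the link pattern. If the labeled subnetwork also satisfies a quantitative identifiability condition, the maximum likelihood estimator is asymptotically normal and efficient. The proof shows that conditioning on the observed data nearly commutes with an operator whose eigenvalues are Euler characteristics of graphs.

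*Key words and phrases:* Efficiency, local asymptotic normality, logistic regression, missing labels, sparse network, stochastic block model.

## 1. Introduction

The links of a social network carry information about the class labels of its members. Zhang et al. (2020) capture this in their network-based logistic regression (NLR) model. Labels follow a logistic regression on nodal predictors, and links depend on the labels and on the similarity of the predictors. They single out bounded expected degree as the realistic case. When every label is known, their likelihood splits into two ordinary logistic regressions.

In a classification problem, however, labels are known only on a training set. Fitting the model on that set discards every pair that contains an unlabeled node. If 10% of the nodes are labeled, about 99% of the pairs are lost. To use them, one must sum the likelihood over the missing labels. This raises a basic question: does classical likelihood theory apply to the resulting marginal likelihood?

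For block models, the answer is known in denser networks. Celisse, Daudin and Pierre (2012) prove consistency. Bickel et al. (2013) prove local asymptotic normality (LAN) when the degree grows faster than $\log n$. In that regime the labels can be recovered, so the marginal likelihood behaves like the complete one. At bounded degree, a positive fraction of the nodes is isolated, and this argument is unavailable.

For bounded degree, Decelle et al. (2011) propose learning the parameters by belief propagation. Mossel, Neeman and Sly (2015) obtain consistent estimators in the symmetric two-class model above the Kesten–Stigum threshold, and Ghandali (2026) studies Fisher information near that threshold. Other work concerns the leading term of the log-likelihood (Coja-Oghlan et al. (2018)) or optimal classification (Yu and Polyanskiy (2022); Gu and Polyanskiy (2023)). To our knowledge, these results do not determine the likelihood on the $n^{-1/2}$ scale needed for efficient inference.

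General missing-data theory does not settle the question either. LAN is preserved when independent observations are coarsened separately (Le Cam and Yang (1988)), and hidden Markov models are handled through exponential forgetting (Bickel, Ritov and Rydén (1998)). Partially labeled networks have no comparable mixing property in general. They are predicted to undergo discontinuous phase transitions as labels are added (Zhang, Moore and Zdeborová (2014)).

We show that, under boundedness and smoothness conditions, a jump in the Fisher information is the only possible obstacle to LAN. The information is bounded and increases with the labeled set, so jumps are rare. This gives LAN for all but $o(n)$ sizes of a random training set, at any bounded degree and for any fixed number of classes. Under an identifiability condition, it also gives efficiency of the maximum likelihood estimator (MLE) and valid Wald and likelihood ratio inference. We make no claim that the MLE can be computed in polynomial time.

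The proof borrows three ideas. The first is the orthogonal decomposition of random graph statistics (Janson and Nowicki (1991)). The second is that revealing random labels decorrelates the posterior (Montanari (2008); Raghavendra and Tan (2012); see also Barbier and Panchenko (2022)). The third is the cancellation between node and edge terms in the cavity method (Mézard and Parisi (2001)). The new step, Proposition 1, turns this cancellation into a commutation relation, which forces the observed score to be close to a sum over small trees.

Section 2 gives the model and the results, and Section 3 treats three examples. Section 4 lists open questions. The proofs are in the Appendix.

## 2. Network Models with Missing Labels

### 2.1. Model and notation

Let $Y=(Y_1,\dots,Y_n)$ be the labels, each taking one of $K$ values. Let $\mathcal D$ be any set of ordered pairs $e=(i,j)$ with $i\ne j$, called dyads. Taking all pairs gives a directed network, and taking those with $i<j$ gives an undirected one. The link indicators are $A=(a_e:e\in\mathcal D)$. We assume that

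$$
P_\theta(Y,A)=\prod_{i=1}^n p_i(Y_i;\theta)\prod_{e\in\mathcal D}\pi_e^{a_e}(1-\pi_e)^{1-a_e},\qquad \pi_e=\pi_e(Y_i,Y_j;\theta).\tag{2.1}
$$

The functions $p_i$ and $\pi_e$ may vary with $i$, $e$, and $n$, so they can contain fixed predictors and similarities. The parameter lies in a bounded, open, convex set $\Theta_0\subset\mathbb R^q$. We impose the following condition, with $K$, $q$, and $\kappa$ fixed.

**(C1)** The functions $\log p_i(y;\theta)$ and $\log\{n\pi_e(y,y';\theta)\}$ are three times continuously differentiable in $\theta$. These functions and their partial derivatives up to order three are bounded in absolute value by $\kappa$.

### 2.2. Likelihood and information

We observe $A$ and the labels $Y_B$ on a set $B\subset[n]=\{1,\dots,n\}$. The likelihood is $\mathcal L_B(\theta)=P_\theta(Y_B,A)$. The normalized complete-data score is

$$
S=n^{-1/2}\Big\{\sum_i\nabla\log p_i(Y_i;\theta)+\sum_e(a_e-\pi_e)\nabla\operatorname{logit}\pi_e\Big\}.\tag{2.2}
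$$

The normalized observed score and the information per node are

$$
M_B=n^{-1/2}\nabla\log\mathcal L_B(\theta)=E_\theta(S\mid A,Y_B),\qquad I_B=\operatorname{cov}_\theta(M_B).
$$

The matrix $I_B$ increases with $B$, and $I_{[n]}$ is bounded under (C1). For $h\in\mathbb R^q$, define the remainder $r_B(h)$ by

$$
\log\frac{\mathcal L_B(\theta+n^{-1/2}h)}{\mathcal L_B(\theta)}=h^\top M_B-\frac12h^\top I_Bh+r_B(h).\tag{2.3}
$$

Let $j_1,j_2,\dots$ be independent uniform nodes, independent of $(Y,A)$. We call them *pins*, and write $\mathbb E$ for the average over them. Put $B_\ell=B\cup\{j_1,\dots,j_\ell\}$. The information gained from $t$ further labels is

$$
\Delta_t(B)=\mathbb E\operatorname{tr}(I_{B_t}-I_B).
$$

### 2.3. Asymptotic results

The first theorem bounds the error in (2.3) by the information gained from a vanishing fraction of further labels.

**Theorem 1.** *Assume (C1). There is a sequence $t_n=o(n)$, depending only on $(K,q,\kappa)$, such that for every $R>0$,*

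$$
E_\theta|r_B(h)|\le C_R\,\Delta_{t_n}(B)^{1/2}+o(1),\tag{2.4}
$$

*uniformly in $B$, $\theta$, and $|h|\le R$ with $\theta+n^{-1/2}h\in\Theta_0$.*

*Fix $\theta$, and call a sequence of labeled sets* stable *if $\Delta_{t_n}(B)\to0$. For a stable sequence, along any subsequence on which $I_B\to I$ and $I_{[n]}\to I^*$, the following hold.*

1. *The model is LAN: $r_B(h)\to0$ in probability for every $h$, and $M_B\Rightarrow N(0,I)$.*
2. *The conditional law of $S-M_B$ given $(A,Y_B)$ converges weakly, in probability, to $N(0,I^*-I)$.*

Stability may be hard to check for a particular set. For random sets, the next theorem shows that it is nearly automatic.

**Theorem 2.** *Assume (C1), fix $\theta$, and let $B^m$ be a uniformly random set of $m$ nodes. Then $\sum_{m=0}^nE\,\Delta_{t_n}(B^m)\le Ct_n$. Consequently, $\Delta_{t_n}(B^m)\to0$ in probability in each of the following cases.*

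1. *The size $m=m_n$ avoids an exceptional set of $o(n)$ values, which depends on the model and on $\theta$.*
2. *The size $m$ is drawn uniformly from an interval of integers whose length, divided by $t_n$, tends to infinity. This design works at every $\theta$.*

The proofs of Theorems 1 and 2 are given in Appendix B, and rely on Appendix A. Conclusions for stable sequences also hold for random sets that are stable in probability. To see this, condition on the set and pass to almost surely convergent subsequences.

Now let $\hat\theta$ maximize $\mathcal L_B$ over a compact set $\Theta\subset\Theta_0$ that contains the true $\theta$ in its interior. We ask that the labeled subnetwork identify the parameter.

**(C2)** For some $c>0$, all large $n$, and all $\theta'\in\Theta_0$,

$$
\frac1n\sum_{i\in B}\sum_y\{p_i(y;\theta')-p_i(y;\theta)\}^2+\sum_{e\in\mathcal D\cap B^2}\sum_{y,y'}\{\pi_e(y,y';\theta')-\pi_e(y,y';\theta)\}^2\ge c|\theta'-\theta|^2.
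$$

**Theorem 3.** *Assume (C1) and (C2), and let the labeled sets be stable at $\theta$. Then the eigenvalues of $I_B$ are bounded away from zero, and the following hold.*

1. *$\sqrt n(\hat\theta-\theta)=I_B^{-1}M_B+o_p(1)$, and hence $\sqrt n\,I_B^{1/2}(\hat\theta-\theta)\Rightarrow N(0,\mathrm{Id}_q)$.*
2. *$-n^{-1}\nabla^2\log\mathcal L_B(\hat\theta)-I_B\to0$ in probability, and $2\log\{\mathcal L_B(\hat\theta)/\mathcal L_B(\theta)\}\Rightarrow\chi^2_q$.*
3. *One Newton step for $\log\mathcal L_B$, started at the MLE of the labeled subnetwork, gives an estimator equal to $\hat\theta+o_p(n^{-1/2})$.*

The proof of Theorem 3 is given in Appendix C. Together with LAN, the expansion in part 1 is the standard characterization of efficiency in the sense of Hájek and Le Cam (Ibragimov and Has'minskii (1981)). Part 2 shows that the observed information gives valid standard errors.

## 3. Three Examples

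MODEL 1. (NETWORK-BASED LOGISTIC REGRESSION) The bounded-degree case of Zhang et al. (2020) has directed links, labels in $\{0,1\}$, and

$$
\operatorname{logit}p_i(1)=X_i^\top\beta,\qquad \operatorname{logit}\pi_{ij}(y,y')=\phi s_{ij}+c_{yy'}-\log n.
$$

Let $\theta$ collect $\beta$, $\phi$, and the four $c_{yy'}$. Condition (C1) holds when the predictors and similarities are bounded.

The maps from the two linear predictors to $p_i$ and $n\pi_{ij}$ have derivatives bounded below on bounded sets. Hence (C2) holds if three quantities stay bounded away from zero: $|B|/n$, the smallest eigenvalue of $n^{-1}\sum_{i\in B}X_iX_i^\top$, and the empirical variance of $s_{ij}$ over labeled pairs. Conditioning on the predictors and using the law of large numbers gives the following result.

**Corollary 1.** *In Model 1, let the $X_i$ be independent, identically distributed, and bounded, with $E(X_1X_1^\top)$ nonsingular. Let $s_{ij}=s(X_i,X_j)$ be bounded and not almost surely constant. Label a uniformly random set whose size is uniform on the integers in $[\rho_1n,\rho_2n]$, where $0<\rho_1<\rho_2\le1$. Then the conclusions of Theorem 3 hold at every interior point of $\Theta$.*

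The $c_{yy'}$ are unrestricted, so this covers homophily, heterophily, and core-periphery networks. If the regression has an intercept, one coordinate of $S$ is $n^{-1/2}\sum_i\{Y_i-p_i(1)\}$. At the true parameter, Theorem 1 then gives a normal approximation to the conditional law of the size of class 1.

MODEL 2. (STOCHASTIC BLOCK MODEL) Let $p_i(y)=p_y$ and $\pi_e(y,y')=w_{yy'}/n$, with all $p_y$ and $w_{yy'}$ positive and fixed. Condition (C1) holds near every such parameter, for every $K$. Draw $m$ uniformly from the integers up to $(nt_n)^{1/2}$, and label $m$ random nodes. By Theorems 1 and 2, this vanishing fraction of labels makes the model LAN at every parameter, on either side of the Kesten–Stigum threshold. The information may be singular in this case.

MODEL 3. (FAILURE WITHOUT STABILITY) Split the nodes into equal halves $V_1$ and $V_2$. Labels are $\pm1$, with mean zero on $V_1$ and mean $\theta$ on $V_2$. Undirected links have probability $a/n$ within classes and $b/n$ between classes, where $a>b>0$ and $(a-b)^2>4(a+b)$. Take $B=\emptyset$ and $\theta=0$.

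Changing all signs shows that the likelihood is even in $\theta$, so $M_B=0$ and $I_B=0$. If $r_B(h)\to0$, the laws of $A$ at $0$ and at $n^{-1/2}h$ would therefore merge in total variation.

By Massoulié (2014) and Mossel, Neeman and Sly (2018), the subnetwork on $V_1$ yields signs $\hat Y_j$ with $|\sum_{V_1}\hat Y_jY_j|\ge\epsilon n$, with probability tending to one, for some $\epsilon>0$. Let $w_j$ be $\hat Y_j$ minus the average of these signs, and put $Z=n^{-1/2}\sum_{i\in V_2,j\in V_1}a_{ij}w_j$. Given the labels and that subnetwork, $Z$ has bounded variance and mean

$$
\tfrac12(a-b)\,n^{-3/2}\sum_{V_2}Y_i\sum_{V_1}w_jY_j.
$$

Thus $Z$ is tight at $\theta=0$, and has magnitude of order $|h|$ at $n^{-1/2}h$ when $|h|$ is large. The laws do not merge, and (2.3) has a nonvanishing remainder. So Theorem 1 needs its stability condition, and the exceptional set in Theorem 2 cannot always be empty.

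## 4. Conclusion

Under (C1), the marginal likelihood of a partially labeled sparse network has the classical quadratic expansion, unless a vanishing fraction of further labels changes its Fisher information. Random labeling avoids this exception at almost all training sizes. Under (C2), maximum likelihood then uses the unlabeled part of the network efficiently.

Three questions remain. First, we do not identify the exceptional sizes, or the limit experiment at them. Second, we do not prove that $I_B$ converges, although inference does not require this. Third, efficient estimation reduces to one Newton step, but that step involves posterior moments (Louis (1982)). It would be useful to know when these can be computed quickly to the required accuracy.

## Appendix

Inner products and norms are those of $L^2(P_\theta)$. In Appendices A and B, $n$ is large, and all bounds are uniform over $\theta$, $B$, and the models satisfying (C1) with given $(K,q,\kappa)$.

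### Appendix A: A Commutation Property

Write $a_e=1(\xi_e\le\pi_e)$, with independent uniform variables $\xi_e$. Let $E_e$ integrate out $\xi_e$. Let $E_i$ integrate out $Y_i$ and all $\xi_e$ with $e\ni i$. These are commuting orthogonal projections on functions of $(Y,A)$. For $H=(V,\Gamma)$ with $V\subset[n]$ and $\Gamma\subset\mathcal D$, put

$$
Q_H=\prod_{i\in V}(1-E_i)\prod_{i\notin V}E_i\prod_{e\in\Gamma}(1-E_e)\prod_{e\notin\Gamma}E_e.
$$

The $Q_H$ are mutually orthogonal and sum to the identity. Because $E_iE_e=E_i$ for $e\ni i$, we have $Q_H=0$ unless $V$ contains the endpoints of $\Gamma$. We regard $H$ as a multigraph, in which two opposite dyads form a cycle. Its Euler characteristic is $\chi(H)=|V|-|\Gamma|$. Define

$$
\mathcal N=\sum_i(1-E_i)-\sum_e(1-E_e)=\sum_H\chi(H)Q_H.
$$

Every term of (2.2) belongs to a single node or a single edge. Hence $\mathcal NS=S$.

Let $\partial_eF$ be the value of $F$ at $a_e=1$ minus its value at $a_e=0$, so that $(1-E_e)F=(a_e-\pi_e)\partial_eF$. For $U\subset[n]$, let $\Pi_U=E(\cdot\mid A,Y_U)$ and $D_{j,U}=\Pi_{U\cup\{j\}}-\Pi_U$. A subscript $\ell$ stands for $U=B_\ell$.

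Fix constants $k$ and $b$. Call $F$ *admissible* if $\|F\|\le b$, $\sup|F|\le n^b$, and $Q_HF=0$ whenever $H$ has more than $k$ nodes. In this appendix, constants may depend on $k$ and $b$, unless stated otherwise.

**Proposition 1.** *Under (C1), for admissible $F$ and $G$,*

$$
\frac1n\sum_{\ell=1}^n\mathbb E\big|\langle\Pi_\ell F,\mathcal NG\rangle-\langle\mathcal NF,\Pi_\ell G\rangle\big|=O(n^{-0.005}).
$$

The proof has four steps. Step 1 shows that the posterior is decorrelated for most $\ell$. Step 2 shows that the effects of different pins are nearly additive. Step 3 controls the effect of a node or a link, and Step 4 cancels the two sums in $\mathcal N$.

We also use the model with the dyads at node $i$ deleted. Its projections are $\Pi_U^i$ and $D^i_{j,U}$, and we put $G^i=E_iG$. The superscript $i=0$ refers to the original model, with $G^0=G$.

STEP 1. We show that all but $O(n^{0.9})$ indices $\ell\le2n$ are *good* in the following sense. For every $0\le i\le n$ and every polynomially bounded $W$, which may depend on the pins and on auxiliary randomness,

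$$
\mathbb E\sum_j\|D^i_{j,\ell}W\|^2\le n^{0.98}\,\mathbb E\|W\|^2+O(n^{-10}).\tag{A.1}
$$

In this step, $\bar E$ averages over both the model and the pins. The symbol $O_*(x)$ denotes a variable whose $L^p$ norm is $O(x)$ for every $p$. An event is *overwhelming* if it fails with probability $O(n^{-p})$ for every $p$.

Let $d_i$ be the number of links at $i$. By binomial tail bounds, $d_i=O_*(1)$, and $\max_id_i\le\epsilon\log n$ is overwhelming for every $\epsilon>0$. Let $\mathcal O_\ell$ be generated by $A$, $j_1,\dots,j_\ell$, and $Y_{B_\ell}$. Put

$$
m_j^\ell(y)=P(Y_j=y\mid\mathcal O_\ell),\qquad \Psi_\ell=\log P_\theta(Y_{B_\ell},A)+\log n\sum_ea_e.
$$

Multiply each link factor in (2.1) by $n$. The product of the factors involving node $i$ then lies between $e^{-C(1+d_i)}$ and $e^{C(1+d_i)}$. This has three consequences.

- For an unlabeled node, $m_j^\ell(y)\ge e^{-C(1+d_j)}$. The same holds in each deleted model.
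- The posterior in the $i$th deleted model has density at most $e^{C(1+d_i)}$ with respect to the original posterior.
- The variable $\Psi_\ell$ is within $C(1+d_i)$ of a quantity that depends neither on $Y_i$, nor on the links at $i$, nor on whether $i$ is labeled.

Expose the nodes one at a time, each with its links to earlier nodes, and then expose the pins. By the third property, the martingale increments of $\Psi_\ell$ are $O_*(1)$. Burkholder's inequality gives $\Psi_\ell=\bar E\Psi_\ell+O_*(\sqrt n)$ for $\ell\le3n$.

Let $\mathcal H_\ell$ be the average over $j$ of the entropy of $m_j^\ell$. Let $\mathrm{MI}_\ell$ denote mutual information under the posterior. Because $\Psi_\ell-\Psi_{\ell+1}=-\log m^\ell_{j_{\ell+1}}(Y_{j_{\ell+1}})$, we have

$$
\bar E(\Psi_\ell-\Psi_{\ell+1}\mid\mathcal O_\ell)=\mathcal H_\ell,\qquad
\mathcal H_\ell-\bar E(\mathcal H_{\ell+1}\mid\mathcal O_\ell)=n^{-2}\sum_{i,j}\mathrm{MI}_\ell(Y_i;Y_j).
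$$

Thus $\mathcal H_\ell$ is a supermartingale, and $\eta_\ell=\bar E\mathcal H_\ell\in[0,\log K]$ is nonincreasing. With $w=\lceil n^{0.8}\rceil$, it follows that

$$
w\bar E(\mathcal H_{\ell+1}\mid\mathcal O_\ell)\ge\bar E(\Psi_{\ell+1}-\Psi_{\ell+w+1}\mid\mathcal O_\ell)\ge w\eta_{\ell+w}+O_*(\sqrt n).
$$

For a bound in the other direction, we use an online-to-batch argument (Cesa-Bianchi, Conconi and Gentile (2004)). Put $g_s=-n^{-1}\sum_j\log m_j^s(Y_j)$. Gibbs' inequality gives $\mathcal H_\ell\le\bar E(g_s\mid\mathcal O_\ell)$ for $s\le\ell$. Given $(Y,A)$, the variables $\Psi_s-\Psi_{s+1}-g_s$ are martingale differences in the pins, and each is $O_*(1)$. Summing over $\ell-w\le s<\ell$ gives $w\mathcal H_\ell\le w\eta_{\ell-w}+O_*(\sqrt n)$. Therefore

$$
n^{-2}\sum_{i,j}\mathrm{MI}_\ell(Y_i;Y_j)\le\eta_{\ell-w}-\eta_{\ell+w}+O_*(n^{-0.3}).
$$

Declare $\ell\in[w,2n]$ good if $\eta_{\ell-w}-\eta_{\ell+w}\le n^{-0.1}$. These differences sum to at most $2w\log K$, so only $O(n^{0.9})$ indices are not good.

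Let $\ell$ be good, and let $\Sigma$ be the posterior covariance matrix of the indicators $1(Y_j=y)$. By Pinsker's inequality, its Frobenius norm is at most $2n^{0.95}$ on an overwhelming event. We may also assume that $e^{C(1+d_i)}\le n^{0.01}$ for all $i$. A density bounded by $n^{0.01}$ increases every variance by at most that factor. Hence $\|\Sigma\|_{\rm op}\le2n^{0.96}$ in the original model and in all deleted models.

In each of these models, conditionally on its observed data,

$$
\sum_jE(D_jW)^2=\sum_{j\text{ unlabeled}}\sum_y\frac{\operatorname{cov}\{W,1(Y_j=y)\}^2}{m_j(y)}\le n^{0.01}\|\Sigma\|_{\rm op}\operatorname{var}(W).
$$

The complement of the overwhelming event contributes $O(n^{-10})$. This proves (A.1).

STEP 2. Put $\tau^i_{j,U}=D^i_{j,U}G^i$, and define

$$
\alpha^i_\ell=\mathbb E\sum_j\|\tau^i_{j,\ell}\|^2=n\,\mathbb E\|(\Pi^i_{\ell+1}-\Pi^i_\ell)G^i\|^2,\qquad
\beta^i_\ell=\mathbb E\sum_j\|\tau^i_{j,\ell+1}-\tau^i_{j,\ell}\|^2.
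$$

Let $\alpha_\ell=\alpha^0_\ell+n^{-1}\sum_{i\ge1}\alpha^i_\ell$ and $\alpha^*_\ell=\sum_{r\ge0}2^{-r}\alpha_{\ell+r}$. Define $\beta_\ell$ and $\beta^*_\ell$ in the same way. We write $\alpha^*_\ell(F)$ when $G$ is replaced by $F$. Orthogonality of martingale increments gives

$$
\sum_{\ell\ge0}\alpha^*_\ell\le4n\|G\|^2.\tag{A.2}
$$

With $W=(\Pi^i_{\ell+1}-\Pi^i_\ell)G^i$, the tower property gives $D^i_{j,\ell}\tau^i_{j,\ell+1}=\tau^i_{j,\ell}-D^i_{j,\ell}W$. Expanding the square in $\beta^i_\ell$ yields

$$
\beta^i_\ell=\alpha^i_{\ell+1}-\alpha^i_\ell+2\,\mathbb E\sum_j\langle\tau^i_{j,\ell},D^i_{j,\ell}W\rangle.
$$

Since $\mathbb E\|W\|^2=\alpha^i_\ell/n$, (A.1) shows that every good $\ell$ satisfies

$$
\beta_\ell\le\alpha_{\ell+1}-\alpha_\ell+Cn^{-0.01}(1+\alpha_\ell).
$$

Put $u=\lceil n^{0.01}\rceil$. Sum this inequality over a run of $u$ consecutive good indices, and then over all such runs. By (A.2), the right side totals $O(n)$. An index whose $u$-neighborhood is good is counted $u$ times on the left.

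Let $\mathcal G$ be the set of $\ell\in[n]$ for which all indices in $[\ell-u,\ell+2u]$ are good. We have $\beta_\ell\le2(\alpha_\ell+\alpha_{\ell+1})=O(n)$, so the terms of $\beta^*_\ell$ with $r>u$ are negligible. We conclude that

$$
n-|\mathcal G|=O(n^{0.91}),\qquad \sum_{\ell\in\mathcal G}\gamma_\ell=O(n^{0.99}),\quad\text{where }\gamma_\ell=\beta^*_\ell+n^{-0.02}(1+\alpha^*_\ell).\tag{A.3}
$$

STEP 3. The links at node $i$ can be generated as follows. For each $j\in[n]$, create two slots, one for each direction. Put an independent Poisson$(\lambda/n)$ number of points in each slot, where $\lambda=2e^\kappa$. An occupied slot that corresponds to a dyad $e$ becomes a link with probability $\pi_e/\varrho$, where $\varrho=1-e^{-\lambda/n}$.

Let $J$ denote the list of points, and also the set of nodes that they name. The list is independent of $Y$ and of the links not at $i$. Its nodes are distributed as $N$ further pins, where $N$ is Poisson$(2\lambda)$. Note that $E\{N^31(N>r)\}\le C2^{-r}$.

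Given $J$, the label and links of $i$ depend on the rest of the configuration only through $Y_J$. Hence $\Pi_UG^i=\Pi_U\Pi^i_{U\cup J}G^i$ for every $U$, where $\Pi_U$ also averages over $J$. Take $U=B_\ell$, abbreviate $\tau_j=\tau^0_{j,U}$, and put

$$
W_i=(G-G^i)+(\Pi^i_{U\cup J}-\Pi^i_U)G^i.
$$

Applying the preceding identity to $U$ and to $U\cup\{j\}$ gives

$$
\Pi_UG-\Pi^i_UG^i=\Pi_UW_i,\qquad
\tau_j-\tau^i_{j,U}=D_{j,U}W_i+\Pi_{U\cup\{j\}}(\tau^i_{j,U\cup J}-\tau^i_{j,U}).
$$

Both $\Pi^i_UG^i$ and $\tau^i_{j,U}$ are fixed by $E_i$. Moreover,

$$
\mathbb E\sum_i\|W_i\|^2\le C(k\|G\|^2+\alpha^*_\ell),\qquad
\mathbb E\sum_j\|\tau^i_{j,U\cup J}-\tau^i_{j,U}\|^2\le E\Big(N\sum_{r<N}\beta^i_{\ell+r}\Big).
$$

The first identity therefore gives, for every $\ell$ and with $C$ independent of $k$ and $b$,

$$
\mathbb E\sum_i\|(1-E_i)\Pi_\ell G\|^2\le C(k\|G\|^2+\alpha^*_\ell).\tag{A.4}
$$

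The second identity and (A.1) give, for every good $\ell$,

$$
n^{-1}\mathbb E\sum_{i,j}\|(1-E_i)\tau_j\|^2\le C\gamma_\ell.\tag{A.5}
$$

Next, we consider adding links. Let $f=\Pi_UF$ and $P_V=\Pi_{U\cup V}-\Pi_U$. Suppose that a set $\Gamma$ of dyads, with endpoints in $V$, is absent from $A$. Let $A^\Gamma$ be the network with these links added. Bayes' formula gives

$$
f(A^\Gamma)=\frac{\Pi_U\{F(Y,A^\Gamma)\,o\}}{\Pi_Uo},\qquad o=\prod_{e\in\Gamma}\frac{\pi_e}{1-\pi_e}.
$$

The weight $o$ depends only on $Y_V$, and its maximum is at most $C^{|\Gamma|}$ times its minimum. Hence

$$
|f(A^\Gamma)-f(A)|\le C^{|\Gamma|}\,\Pi_U\{|F(Y,A^\Gamma)-F(Y,A)|+|P_VF|\}.\tag{A.6}
$$

The function $\partial_ef$ does not depend on $a_e$, and $\pi_e\le1/2$. So for $e=(i,j)$, (A.6) implies $\|\partial_ef\|^2\le C(\|\partial_eF\|^2+\|P_{\{i,j\}}F\|^2)$. Also, $\sum_e\|\partial_eF\|^2\le Cn\sum_e\|(1-E_e)F\|^2\le Cnk^2\|F\|^2$. Summing over $e$ gives

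$$
\mathbb E\sum_e\|\pi_e\partial_ef\|^2\le Cn^{-1}\{1+\alpha^*_\ell(F)\}.\tag{A.7}
$$

STEP 4. Fix $\ell\in\mathcal G$, and put $f=\Pi_\ell F$ and $T=G-\Pi_\ell G$. Write $x\simeq y$ if

$$
\mathbb E|x-y|\le C\big[\gamma_\ell\{1+\alpha^*_\ell(F)\}\big]^{1/2}.
$$

Each approximation below follows from the Cauchy–Schwarz inequality and the bounds cited with it.

*The edge sum.* The function $a_e\partial_ef$ is observed, so it is orthogonal to $T$. The function $\pi_e\partial_ef$ is determined by the observed data and $(Y_i,Y_j)$, where $e=(i,j)$. Thus

$$
\sum_e\langle T,(1-E_e)f\rangle=-\sum_{e=(i,j)}\langle P_{\{i,j\}}G,\pi_e\partial_ef\rangle\simeq-\sum_{e=(i,j)}\langle\tau_i+\tau_j,\pi_e\partial_ef\rangle.\tag{A.8}
$$

Here we used (A.7) and $\mathbb E\sum_{i,j}\|P_{\{i,j\}}G-\tau_i-\tau_j\|^2=n\beta^0_\ell$.

*The node sum.* Resample node $i$ by the construction of Step 3, with a fresh list $J$. Let $\Phi_{i,J}$ be the expectation of the resampled $f$, given $(Y,A)$ and $J$. This is a function of $(A,Y_{U\cup J})$, and it satisfies

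$$
E_J\Phi_{i,J}=E_if,\qquad E_J\|\Phi_{i,J}-f\|^2\le2\|(1-E_i)f\|^2.
$$

Since $T$ and $P_JG$ are orthogonal to $f$,

$$
\langle T,(1-E_i)f\rangle=-E_J\langle P_JG,\Phi_{i,J}-f\rangle.
$$

Revealing the points of $J$ one at a time shows that, with multiplicities counted,

$$
\mathbb E\Big\|P_JG-\sum_{j\in J}\tau_j\Big\|^2\le n^{-1}E\Big(N^3\sum_{r<N}\beta^0_{\ell+r}\Big)\le Cn^{-1}\beta^*_\ell.
$$

Together with (A.4) applied to $F$, this gives

$$
\sum_i\langle T,(1-E_i)f\rangle\simeq-\sum_iE_J\sum_{j\in J}\langle\tau_j,\Phi_{i,J}-f\rangle.\tag{A.9}
$$

Inserting an extra point in the slot of a dyad $e$ changes its link probability from $\pi_e$ to $\pi_e/\varrho$. It therefore increases $E_J\Phi_{i,J}$ by $(\varrho^{-1}-1)E_i(\pi_e\partial_ef)$. A point in a slot that is not a dyad has no effect. By the Poisson size-bias formula, the right side of (A.9) equals

$$
\frac{2\lambda}{n}\sum_i\Big\langle\sum_j\tau_j,(1-E_i)f\Big\rangle-\frac{\lambda(\varrho^{-1}-1)}{n}\sum_i\sum_{e\ni i}\langle E_i\tau_{j},\pi_e\partial_ef\rangle,
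$$

where $j$ in the last sum is the other endpoint of $e$.

For $W=\sum_j\tau_j$, we have $\|W\|^2=\sum_j\langle\tau_j,D_{j,\ell}W\rangle$. Hence (A.1) gives $\mathbb E\|W\|^2\le n^{0.98}\alpha^0_\ell+1$. By (A.4), the first term is $\simeq0$.

In the second term, the prefactor is $1+O(n^{-1})$. By (A.5) and (A.7), we may replace $E_i\tau_j$ by $\tau_j$. Each dyad occurs once for each endpoint, so what remains is the right side of (A.8).

The node and edge sums thus cancel, and $\langle T,\mathcal Nf\rangle\simeq0$. By (A.2) and (A.3),

$$
n^{-1}\sum_{\ell\in\mathcal G}\mathbb E\big|\langle G,\mathcal N\Pi_\ell F\rangle-\langle\Pi_\ell G,\mathcal N\Pi_\ell F\rangle\big|=O(n^{-0.005}).
$$

Exchange $F$ and $G$, and use the self-adjointness of $\mathcal N$. This proves the claimed bound for the indices in $\mathcal G$. The other indices contribute $O(n^{-0.09})$, because $\mathcal NF$ and $\mathcal NG$ have bounded norms. This proves Proposition 1. ∎

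### Appendix B: Proofs of Theorems 1 and 2

Steps 1 and 2 show that the observed score is close to a sum over small trees, and that such sums have nearly the same variance at nearby parameters. Step 3 deduces the quadratic expansion for most $B_\ell$. Steps 4 and 5 complete the two proofs. Constants may now depend on $R$, and any dependence on $k$ is shown.

We first record some moment bounds. Let $|\theta'-\theta|\le Rn^{-1/2}$, and let $\Lambda$ be the complete-data likelihood ratio of $\theta'$ to $\theta$. For each real $p$, a node factor of $\Lambda$ has $p$th moment $1+O(n^{-1})$. Given $Y$, a dyad factor has $p$th moment $1+O(n^{-2})$. Hence $E_\theta\Lambda^p=O(1)$. By Jensen's inequality, observed likelihood ratios also have bounded moments of all positive and negative orders.

The two sums in (2.2) have centered terms of size $O(n^{-1/2})$ and bounded total variance. Their terms are independent, conditionally on $Y$ in the second case. So $S$ has bounded exponential moments. It follows that $S$, $M_U$, and $r_U(h)$ have bounded moments of all orders, under both $P_\theta$ and $P_{\theta'}$.

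STEP 1. Let $Q^{(k)}$ be the sum of the $Q_H$ over trees with at most $k$ nodes, where $k\ge2$. Put $\varepsilon(\theta,U)=\|M_U-Q^{(k)}M_U\|$. We claim that, for each fixed $k$,

$$
n^{-1}\sum_{\ell=1}^n\mathbb E\,\varepsilon(\theta,B_\ell)^2\le C/k+o(1).\tag{B.1}
$$

We argue for one coordinate, and write $M=\Pi_\ell S$. An acyclic graph with $\chi=1$ is a tree, so there are three kinds of components to remove.

*Large graphs.* Components with more than $k$ nodes have total squared norm at most $k^{-1}\sum_i\|(1-E_i)M\|^2$. The score has only components with at most two nodes. By (A.2) and (A.4), the average contribution is therefore at most $C/k$.

*Graphs with cycles.* Let $\Gamma$ be a cycle of length $r\le k$ on the node set $V$. The components containing $\Gamma$ have total squared norm

$$
\Big\|\prod_{e\in\Gamma}(1-E_e)M\Big\|^2\le(C/n)^r\Big\|\prod_{e\in\Gamma}\partial_eM\Big\|^2\le C_kn^{-r}(n^{-1}+\|P_VS\|^2).
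$$

For the last inequality, evaluate the mixed difference on the event that $\Gamma$ is absent, which has conditional probability at least $2^{-r}$. Then apply (A.6) to the subsets of $\Gamma$, noting that one link changes $S$ by $O(n^{-1/2})$.

Summing over cycles and averaging over the pins gives at most $C_k\{n^{-1}+\mathbb E\|(\Pi_{\ell+k}-\Pi_\ell)S\|^2\}$. The average of this over $\ell$ is at most $C_k/n$.

*Graphs with $\chi\ne1$.* Condition on $B_\ell$. Summing over graphs with at most $k$ nodes and $\chi(H)\ne1$, define

$$
G=\sum_H\frac{Q_HM}{\chi(H)-1},\qquad G'=(\mathcal N-1)G=\sum_HQ_HM.
$$

There are at most $C_kn^k$ terms, each bounded by $C_kn^{3/2}$, and $\|G\|\le\|M\|$. So $G$ is admissible.

Apply Proposition 1 with $F=S$ and with $B_\ell$ as the initial labeled set. Since $\mathcal NS=S$, it gives

$$
n^{-1}\sum_{s=1}^n\mathbb E|\langle\Pi_{\ell+s}S,G'\rangle|\le C_kn^{-0.005}.
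$$

Restrict the average to $s\le t=\lceil n^{0.998}\rceil$. Then

$$
\|G'\|^2=\langle\Pi_\ell S,G'\rangle\le C_kn^{-0.003}+C\,\mathbb E\|(\Pi_{\ell+t}-\Pi_\ell)S\|.
$$

The last term has average $O\{(t/n)^{1/2}\}$ over $\ell$ and the earlier pins. This proves (B.1).

STEP 2. Let $Z=\sum_HZ_H$ lie in the range of $Q^{(k)}$, with $Z_H=Q_HZ$. We claim that

$$
\operatorname{var}_{\theta'}(Z)\le(1+C_kn^{-1/2})\|Z\|^2.\tag{B.2}
$$

For $H=(V,\Gamma)$, we can write $Z_H=g_H(Y_V)\prod_{e\in\Gamma}(a_e-\pi_e)$. By (C1), $\|Z_H\|^2$ is within a factor $C_k$ of $n^{-|\Gamma|}\sup g_H^2$. Let primes refer to $\theta'$. Substitute $a_e-\pi_e=(a_e-\pi'_e)+(\pi'_e-\pi_e)$ and expand, noting that $\pi'_e-\pi_e=O(n^{-3/2})$.

The terms with no factor $\pi'_e-\pi_e$ are uncorrelated under $P_{\theta'}$. Each has variance at most $(1+C_kn^{-1/2})\|Z_H\|^2$.

A term with $r\ge1$ such factors has $L^2(P_{\theta'})$ norm at most $C_kn^{-r}\|Z_H\|$. Apart from a constant, its components under $P_{\theta'}$ are indexed by nonempty subforests $H'\subset H$ with $r$ fewer edges. Since $H$ is a tree, it has at most $r$ more nodes than $H'$. So a given $H'$ arises from at most $C_kn^r$ such trees.

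By the Cauchy–Schwarz inequality, the total contribution of these terms to the component $H'$ has squared norm at most $C_kn^{-1}\sum_{H\supset H'}\|Z_H\|^2$. Summing over $H'$ gives $C_kn^{-1}\|Z\|^2$. This proves (B.2).

STEP 3. Fix $U$ and a unit vector $v$. Write $S_\theta$ and $M_\theta$ for the complete and observed scores at $\theta$ in direction $v$, and put $T_\theta=S_\theta-M_\theta$. The variable $Z=Q^{(k)}T_\theta$ satisfies $\|Z\|\le\|T_\theta\|$ and $\|T_\theta-Z\|\le\varepsilon=\varepsilon(\theta,U)$.

Let $\varphi$ truncate at $\pm L$. By the moment bounds, in $L^2(P_{\theta'})$ the distance from $T_\theta$ to $\varphi(T_\theta)$ is at most $C/L$. The distance from $\varphi(T_\theta)$ to $\varphi(Z)$ is at most $C(L\varepsilon)^{1/2}$. Truncation does not increase variance. Taking $L=\varepsilon^{-1/3}$ and using (B.2), we obtain

$$
\operatorname{var}_{\theta'}(T_\theta)\le\operatorname{var}_\theta(T_\theta)+C\zeta,\qquad
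\zeta=\varepsilon(\theta,U)^{1/3}+\varepsilon(\theta',U)^{1/3}+C_kn^{-1/2}.
$$

Resampling node $i$ changes $S_{\theta'}-S_\theta$ by at most $Cn^{-1}(1+d_i+d_i')$, where $d_i'$ is the new degree. Since the variance of any function is at most the sum over $i$ of its squared $(1-E_i)$ parts, $\operatorname{var}_{\theta'}(S_{\theta'}-S_\theta)=O(n^{-1})$.

Under $P_{\theta'}$, the variable $T_{\theta'}$ is orthogonal to all observed functions. Decomposing $S_{\theta'}-M_\theta=T_{\theta'}+(M_{\theta'}-M_\theta)$ therefore gives

$$
\operatorname{var}_{\theta'}(T_{\theta'})+\operatorname{var}_{\theta'}(M_{\theta'}-M_\theta)\le\operatorname{var}_\theta(T_\theta)+C\zeta.
$$

The same inequality holds with $\theta$ and $\theta'$ exchanged. Comparing the two shows that

$$
\operatorname{var}_{\theta'}(M_{\theta'}-M_\theta)\le C\zeta,\qquad |\operatorname{var}_{\theta'}(T_{\theta'})-\operatorname{var}_\theta(T_\theta)|\le C\zeta.
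$$

We have $v^\top I_Uv=\operatorname{var}(S)-\operatorname{var}(T)$. By (2.2) and (C1), the complete-data information changes by $O(n^{-1/2})$ between $\theta$ and $\theta'$. Hence $\|I_U(\theta')-I_U(\theta)\|\le C\zeta$.

Now return to vector scores. Put $\theta_s=\theta+sn^{-1/2}h$, and let $\zeta_s$ be the value of $\zeta$ at $\theta'=\theta_s$. The preceding bounds give

$$
\frac d{ds}E_{\theta_s}M_\theta=\operatorname{cov}_{\theta_s}(M_\theta,M_{\theta_s})h=I_U(\theta)h+O(\zeta_s^{1/2}).
$$

Since $E_{\theta_s}M_{\theta_s}=0$, the vector $M_{\theta_s}-M_\theta+sI_U(\theta)h$ has $L^2(P_{\theta_s})$ norm at most $C(\zeta_s^{1/2}+\int_0^1\zeta_x^{1/2}dx)$. Its $L^1(P_\theta)$ norm obeys the same bound, by the moment bound on the likelihood ratio. Moreover,

$$
r_U(h)=\int_0^1h^\top\{M_{\theta_s}-M_\theta+sI_U(\theta)h\}\,ds.
$$

Thus $E_\theta|r_U(h)|\le C\int_0^1\zeta_s^{1/2}ds$.

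Take $U=B_\ell$, average over $\ell$ and the pins, and apply (B.1) at each $\theta_s$. The average is at most $Ck^{-1/12}+o(1)$ for every $k$, so it tends to zero. The fourth moment of $r_U(h)$ is bounded. By interpolation, there is a sequence $\epsilon_n(R)\to0$ such that

$$
n^{-1}\sum_{\ell=1}^n\mathbb E\|r_{B_\ell}(h)\|\le\epsilon_n(R),\qquad |h|\le R.\tag{B.3}
$$

STEP 4. Write $L_U(h)$ for the likelihood ratio in (2.3). For $U\supset B$, put

$$
X=\log L_U(h)-h^\top M_B+\tfrac12h^\top I_Bh.
$$

Because $\|M_U-M_B\|^2=\operatorname{tr}(I_U-I_B)$, we have $\|X\|\le\|r_U(h)\|+C\{\operatorname{tr}(I_U-I_B)\}^{1/2}$. Also, $r_B(h)=\log E_\theta(e^X\mid A,Y_B)$. Jensen's inequality under the two parameters gives

$$
E_\theta(X\mid A,Y_B)\le r_B(h)\le E_\theta\{XL_U(h)/L_B(h)\mid A,Y_B\}.
$$

Hence $E_\theta|r_B(h)|\le C\|X\|$. Take $U=B_\ell$ and average over $\ell\le t$. By (B.3),

$$
E_\theta|r_B(h)|\le C_R\{\Delta_t(B)^{1/2}+\epsilon_n(R)\,n/t\}.
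$$

A diagonal choice gives $t_n=o(n)$ with $\epsilon_n(R)n/t_n\to0$ for every $R$. This proves (2.4).

Now consider a stable sequence with $I_B\to I$ and $I_{[n]}\to I^*$. The scores $M_B$ are tight, and the variables $L_B(h)$ are uniformly integrable with mean one. By (2.3), any weak limit $W$ of $M_B$ satisfies $E\exp(h^\top W)=\exp(h^\top Ih/2)$ for all $h$. This proves part 1.

The set $[n]$ is trivially stable. So, by uniform integrability, $L_{[n]}(h)-\exp(h^\top S-h^\top I^*h/2)\to0$ in $L^1$. Conditioning on $(A,Y_B)$ and comparing with (2.3) gives, for every $h$,

$$
E_\theta\big\{e^{h^\top(S-M_B)}\mid A,Y_B\big\}\to\exp\{h^\top(I^*-I)h/2\}\quad\text{in probability.}
$$

This proves part 2, and with it Theorem 1.

STEP 5. Let $\iota(m)=E\operatorname{tr}I_{B^m}$, and put $\iota(m)=\iota(n)$ for $m>n$. This function is nondecreasing and bounded. Adding $t_n$ pins to $B^m$ gives a set of size at most $m+t_n$, which is uniform given its size. Hence

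$$
E\,\Delta_{t_n}(B^m)\le\iota(m+t_n)-\iota(m).
$$

Summing over $m$ gives the bound $Ct_n$. The left side can exceed $(t_n/n)^{1/2}$ for at most $C(nt_n)^{1/2}=o(n)$ values of $m$. Both cases of Theorem 2 now follow from Markov's inequality. ∎

### Appendix C: Proof of Theorem 3

We bound the Hellinger affinity, use it to localize the MLE, and then expand the likelihood. The localization follows Ibragimov and Has'minskii (1981). Write $L(h)=L_B(h)$ and $\theta'=\theta+n^{-1/2}h$.

STEP 1. We show that, whenever $\theta'\in\Theta_0$,

$$
E_\theta L(h)^{1/2}\le e^{-c|h|^2}.\tag{C.1}
$$

Discarding data increases the affinity, so it suffices to consider the labeled subnetwork. Its affinity is at most

$$
\exp\Big[-c\sum_{i\in B}\sum_y\{p_i(y;\theta')-p_i(y;\theta)\}^2\Big]\;\tilde E\exp\Big(-\sum_{e\in\mathcal D\cap B^2}x_e\Big),\qquad x_e=cn(\pi_e'-\pi_e)^2\le C/n.
$$

Under $\tilde E$, the labels are independent, with probabilities proportional to $\{p_i(y;\theta)p_i(y;\theta')\}^{1/2}$. These probabilities are bounded away from zero.

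Split the dyads into $4n$ matchings by greedy coloring. The $x_e$ are independent within a matching. Hölder's inequality gives

$$
\tilde Ee^{-\sum_ex_e}\le\prod_e(\tilde Ee^{-4nx_e})^{1/(4n)}\le\exp\Big(-c\sum_e\tilde Ex_e\Big),
$$

because $4nx_e$ is bounded. Now (C2) gives (C.1).

STEP 2. Fix $p>q$. Apply the Sobolev inequality to $L^{1/(2p)}$ on a unit cube $\mathcal Q$ that meets $\sqrt n(\Theta-\theta)$. This gives

$$
\sup_{\mathcal Q}L^{1/2}\le C\int_{\mathcal Q}L(h)^{1/2}\{1+|M_B(\theta')|^p\}\,dh.
$$

By two applications of the Cauchy–Schwarz inequality,

$$
E_\theta\{L^{1/2}|M_B(\theta')|^p\}\le(E_\theta L^{1/2})^{1/2}\{E_{\theta'}|M_B(\theta')|^{4p}\}^{1/4}\le Ce^{-c|h|^2/2}.
$$

Sum over the cubes and use Markov's inequality. The probability that $L(h)\ge1$ for some $h\in\sqrt n(\Theta-\theta)$ with $|h|>R$ tends to zero as $R\to\infty$, uniformly in large $n$. Hence $\hat h=\sqrt n(\hat\theta-\theta)=O_p(1)$.

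The same argument applies with $\mathcal D$ restricted to $B^2$. So the MLE of the labeled subnetwork is also $\sqrt n$-consistent.

STEP 3. Along a subsequence with $I_B\to I$, Theorem 1 gives $E_\theta L(h)^{1/2}\to\exp(-h^\top Ih/8)$. By (C.1), the eigenvalues of $I_B$ are bounded away from zero.

The derivatives of $\log L(h)$ up to order three are polynomials in conditional moments of the corresponding complete-data derivatives. The first complete-data derivative is the score. The second and third are bounded by $C(1+n^{-1}\sum_ea_e)$. All of these have bounded moments, uniformly on bounded sets of $h$.

Thus, on each ball, $r_B$ is bounded in probability in the Sobolev space $W^{3,p}$, which embeds compactly in $C^2$. By (2.4), $r_B\to0$ in probability in $L^1$ of the ball. Therefore $r_B$ and its first two derivatives tend to zero uniformly on balls, in probability.

With probability tending to one, $\hat\theta$ is interior. The likelihood equation then reads $M_B-I_B\hat h=o_p(1)$, which proves part 1. The Hessian of $\log L$ at $\hat h$ is $-I_B+o_p(1)$, and $2\log L(\hat h)=M_B^\top I_B^{-1}M_B+o_p(1)$. This proves part 2.

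Finally, a Newton step from any $\tilde h=O_p(1)$ gives

$$
\tilde h+\{I_B+o_p(1)\}^{-1}\{M_B-I_B\tilde h+o_p(1)\}=I_B^{-1}M_B+o_p(1).
$$

This proves part 3. ∎
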